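\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\tilde d}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}

\title{Sharp generalization bounds and sampling exponents\\ for convex neural network entropy closures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal entropy closure of a kinetic moment system can be replaced by a convex neural network that is trained on values and gradients of the entropy. The known bound for the gradient error of such a network is local, assumes exact training, and gives no rate near the boundary of the realizable set. We determine exactly which gradients a convex network can produce at an unseen point, and derive error bounds that allow for training errors. We then determine how much training data the closure needs. With $d$ normalized moments, a relative entropy error of at most $\eps^2$ at all moments with boundary distance at least $\delta$ is guaranteed by $\eps^{-d}\delta^{-\gamma+o(1)}$ samples, and not by fewer. The exponent is $\gamma=\frac12\lfloor d/2\rfloor$ in slab geometry and $\gamma=\frac12\lfloor 2d/3\rfloor$ on the sphere, except for the orders two and four on the sphere, where it is smaller by $\frac12$. A simple rejection rule attains this rate, whereas a uniform grid of Lagrange multipliers needs at least of order $\eps^{-d}\delta^{-d}$ points for $d\ge2$.
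\end{abstract}

\section{Introduction}
Kinetic equations describe radiation, neutrons and dilute gases by a density that depends on time, position and velocity. Moment methods lower the cost of a simulation by evolving only finitely many velocity averages, and they need a closure to recover a density from these averages. The minimal entropy, or $M_N$, closure yields a hyperbolic system that dissipates entropy~\cite{Levermore}. It requires a convex optimization in every cell and time step, which becomes ill-conditioned near the boundary of the set of realizable moments~\cite{AHT,AFH}.

Convex surrogates for the entropy avoid this optimization. The authors of~\cite{PLH} use splines and neural networks. Schotth\"ofer, Xiao, Frank and Hauck~\cite{SXFH} use input convex networks~\cite{AXK} that are trained in Sobolev norm, that is, on values and gradients. They show that if training is exact and a point lies inside a simplex of training points, then the network gradient at this point lies in a dual simplex. They bound its diameter by the variation of the sampled gradients, multiplied by a factor that is unbounded near the faces of the training simplex~\cite[Theorems~1 and~2]{SXFH}. From this they deduce that the Lagrange multipliers should be sampled uniformly. In~\cite{SLFH} it is pointed out that the bound gives no control near the boundary of the realizable set, and the closure is regularized instead.

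There are also recent results for general convex targets. In~\cite{ZS}, the error in the function values of an input convex network is bounded inside the convex hull of the data, provided that both the target and the network have Lipschitz gradients. The authors of~\cite{BCDDPS} find, up to logarithms, the optimal $L_p$ recovery rates for bounded and for Lipschitz convex functions on a cube. These results concern function values, and they do not cover the blow-up of the entropy at the boundary.

This paper sharpens the theorems of~\cite{SXFH} and answers the sampling question behind them. First, we replace the dual simplex by the exact set of feasible gradients. For a target with $L$-Lipschitz gradient and data of fill distance $\Delta$, this gives the error bound $\sqrt2L\Delta$, whose constant is optimal in every dimension $d\ge2$. Second, we study the least number $n(\eps,\delta)$ of samples for which every convex fit has relative entropy error at most $\eps^2$ at all moments with boundary distance at least $\delta$. Our main result is that for every order $N$, in slab geometry and on the sphere, and for every $\eta>0$,
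\begin{equation}\label{eq_main}
 c\,\eps^{-d}\delta^{-\gamma}\le n(\eps,\delta)\le C_\eta\,\eps^{-d}\delta^{-\gamma-\eta}\qquad\text{for all small }\eps,\delta .
\end{equation}
Here $d$ is the number of normalized moments and $\gamma$ is given in Eq.~\eqref{eq_gamma} and Table~\ref{tab_gamma}. The upper bound holds for general semialgebraic velocity domains and for inexact training. To our knowledge, neither bound was known.

Several ideas come from other fields. The description of the feasible gradients rests on the classical convex interpolation conditions, see~\cite{THG}. Covers by multiplicative comparison have been used for relative entropy estimates in~\cite{CLMQZ}. They correspond to covers in Hilbert geometry, where the general bound on volume growth~\cite{Tholozan,VW} has the exponent $(d-1)/2$. A dimension count similar to ours governs the size of Delaunay triangulations of points on a polyhedron~\cite{AAD}. The lower bound on the sphere uses the theory of nodal curves.

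The paper is organized as follows. Section~\ref{sec_kinetic} reviews the closure and its convex surrogates. Section~\ref{sec_gap} treats the generalization gap for a general convex target. Section~\ref{sec_upper} presents the sampling rule and proves the upper bound in Eq.~\eqref{eq_main}. Section~\ref{sec_lower} proves the lower bound.

\section{Kinetic theory and convex closures}\label{sec_kinetic}
\subsection{The minimal entropy closure}
Let the velocity domain $V$ be a compact semialgebraic set of dimension $s$. We write $\inner{\cdot}$ for the integral with respect to a probability measure $\mu$ on $V$, and assume that $\mu(B(v,t))\ge ct^p$ for all $v\in V$, $0<t\le1$ and some $c,p>0$. The reduced moment basis $m=(m_1,\dots,m_d)$ consists of polynomials such that $1,m_1,\dots,m_d$ are linearly independent on $V$. Their span $\cP$ has dimension $\td=d+1$. In the two main cases, $\mu$ is uniform and $\cP$ consists of all polynomials of degree at most $N$:
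\[
 \text{slab: } V=[-1,1],\ s=1,\ d=N;\qquad \text{sphere: } V=\mathbb S^2,\ s=2,\ d=N(N+2).
\]
Positive constants $c,C$ depend only on $V,\mu,m$ and may change from line to line. The constants $C_\eta$ also depend on $\eta$. We use $|\cdot|$ for the Euclidean norm of vectors and of the coefficients of elements of $\cP$.

As in~\cite{SXFH}, we take the Maxwell--Boltzmann entropy and normalize the moment of order zero to one. The reduced normalized realizable set $\cR\subset\R^d$ is the interior of the convex hull of $m(V)$. We set
\[
 \cR_\delta=\{u\in\cR:\operatorname{dist}(u,\partial\cR)\ge\delta\},\qquad \sigma(\beta)=\max_V\beta\cdot m,
\]
so that $\operatorname{dist}(u,\partial\cR)=\min_{|\xi|=1}(\sigma(\xi)-\xi\cdot u)$. For $\beta\in\R^d$ and $u\in\cR$ let
\[
 h_*(\beta)=\ln\inner{e^{\beta\cdot m}},\qquad f_\beta=e^{\beta\cdot m-h_*(\beta)},\qquad h(u)=\sup_\beta\,(\beta\cdot u-h_*(\beta))\ge0 .
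\]
Up to an additive constant, $h$ is the minimal entropy. The map $\beta\mapsto\nabla h_*(\beta)=\inner{mf_\beta}$ is a diffeomorphism of $\R^d$ onto $\cR$, with inverse $u\mapsto\alpha_u=\nabla h(u)$~\cite[Chapter~9]{BN}. The closure is the density $f_{\alpha_u}$. Integrating over a ball of radius $1/(2+|\beta|)$ around a maximizer of $\beta\cdot m$ gives
\begin{equation}\label{eq_laplace}
 h_*(\beta)\ge\sigma(\beta)-C\ln(2+|\beta|).
\end{equation}

\subsection{Convex neural network approximations}
The training data are distinct points $u_1,\dots,u_n$, together with $h(u_i)$ and $\alpha_i=\nabla h(u_i)$. Like the theorems of~\cite{SXFH}, our results use only the convexity of the network and its fit to the data.

\begin{definition}
A convex function $\cN:\R^d\to\R$ is a fit with errors $(\tau_0,\tau_1)$ if, for all $i$, we have $|\cN(u_i)-h(u_i)|\le\tau_0$ and $\operatorname{dist}(\alpha_i,\partial\cN(u_i))\le\tau_1$. The fit is exact if $\tau_0=\tau_1=0$. A prediction at $u$ is any subgradient $\beta\in\partial\cN(u)$.
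\end{definition}

The neural closure uses $f_\beta$ in place of $f_{\alpha_u}$. We measure its error by
\begin{equation}\label{eq_D}
 D(u,\beta)=h(u)+h_*(\beta)-\beta\cdot u\ge0,
\end{equation}
which equals the relative entropy $\inner{f_{\alpha_u}\ln(f_{\alpha_u}/f_\beta)}$. By Pinsker's inequality,
\begin{equation}\label{eq_pinsker}
 \inner{|f_{\alpha_u}-f_\beta|}\le\sqrt{2D(u,\beta)} .
\end{equation}
Hence $D\le\eps^2$ bounds the errors of the reconstructed moments and fluxes by $C\eps$, however close $u$ is to $\partial\cR$.

\begin{definition}
The number $n(\eps,\delta)$ is the least size of a training set in $\cR$ such that $D(u,\beta)\le\eps^2$ for every exact fit, every $u\in\cR_\delta$ and every prediction $\beta$ at $u$.
\end{definition}

The exponent in Eq.~\eqref{eq_main} is
\begin{equation}\label{eq_gamma}
 \gamma=\begin{cases}
 2&\text{on the sphere with }N=2,\\
 15/2&\text{on the sphere with }N=4,\\
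 \frac12\left\lfloor\frac{sd}{s+1}\right\rfloor&\text{in all other cases.}
 \end{cases}
\end{equation}

\begin{table}[htbp]
\centering
\caption{Number of normalized moments and sampling exponent of the $M_N$ closure}
\label{tab_gamma}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$N$&1&2&3&4&5&6\\ \hline
slab, $(d,\gamma)$&$(1,0)$&$(2,0.5)$&$(3,0.5)$&$(4,1)$&$(5,1)$&$(6,1.5)$\\ \hline
sphere, $(d,\gamma)$&$(3,1)$&$(8,2)$&$(15,5)$&$(24,7.5)$&$(35,11.5)$&$(48,16)$\\ \hline
\end{tabular}
\end{table}

\section{The generalization gap of convex networks}\label{sec_gap}
In this section, $h$ is any differentiable convex function on an open convex set $X\subset\R^d$ that contains the training points. We write $\alpha_u=\nabla h(u)$, let $h_*$ be the Legendre dual of $h$, and define $D$ by Eq.~\eqref{eq_D}. For $u\in X$ let
\begin{align}
 r(u)&=2\tau_0+\min_i\big(D(u,\alpha_i)+\tau_1|u-u_i|\big),\notag\\
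 A(u)&=\{\beta\in\R^d:\ \beta\cdot(u_j-u)\le h(u_j)-h(u)+r(u)\ \text{ for all }j\}.\label{eq_A}
\end{align}

\begin{theorem}\label{thm_exact}
The polyhedron $A(u)$ contains $\alpha_u$ and every prediction at $u$ of a fit with errors $(\tau_0,\tau_1)$. If $\tau_0=\tau_1=0$, then every element of $A(u)$ is a prediction of some exact fit. If $h_*(\beta)<\infty$, then
\begin{equation}\label{eq_exact}
 \beta\in A(u)\iff D(u,\beta)\le r(u)+\min_jD(u_j,\beta).
\end{equation}
\end{theorem}
\begin{proof}
We have $\alpha_u\in A(u)$ because $h$ is convex and $r(u)\ge0$. The tangent planes $\ell_i(x)=h(u_i)+\alpha_i\cdot(x-u_i)$ satisfy $\ell_i(u)=h(u)-D(u,\alpha_i)$. For a fit $\cN$, the subgradient inequality at $u_i$ gives $\cN(u)\ge\ell_i(u)-\tau_0-\tau_1|u-u_i|$. Thus $\cN(u)\ge h(u)-r(u)+\tau_0$. A prediction $\beta$ satisfies $\cN(u)+\beta\cdot(u_j-u)\le\cN(u_j)\le h(u_j)+\tau_0$, and so $\beta\in A(u)$.

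Now let $\tau_0=\tau_1=0$ and $\beta\in A(u)$. Put $\ell_0(x)=h(u)-r(u)+\beta\cdot(x-u)$ and $\cN=\max(\ell_0,\dots,\ell_n)$. At $u_j$ the maximum is attained by $\ell_j$, and at $u$ it is attained by $\ell_0$. Hence $\cN$ is an exact fit with prediction $\beta$. Finally, Eq.~\eqref{eq_exact} follows from the identity $D(u,\beta)-D(u_j,\beta)=h(u)-h(u_j)+\beta\cdot(u_j-u)$.
\end{proof}

For exact fits, the estimate $r(u)\le D(u,\alpha_j)$ turns Eq.~\eqref{eq_A} into $\beta\cdot(u_j-u)\le\alpha_j\cdot(u_j-u)$. These are the inequalities that define the dual simplex of~\cite{SXFH}. Hence $A(u)$ lies in that simplex for every choice of $d+1$ surrounding training points. No further reduction is possible, and the extremal fits are themselves input convex ReLU networks, being maxima of affine functions~\cite{CSZ}.

The next theorem converts this description into error bounds.

\begin{theorem}\label{thm_gap}
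Let $\beta$ be a prediction at $u$ of a fit with errors $(\tau_0,\tau_1)$.

\textup{(a)} Let $L,\Delta>0$ and $R>\kappa:=\big(2\Delta^2+(4\tau_0+2\tau_1\Delta)/L\big)^{1/2}$. Assume that the closed ball $B(u,R+\Delta)$ lies in $X$, that $\nabla h$ is $L$-Lipschitz on it, and that every point of $B(u,R)$ is within $\Delta$ of a training point. Then $|\beta-\alpha_u|\le L\kappa$. For exact fits this reads
\[
 |\beta-\alpha_u|\le\sqrt2\,L\Delta,
\]
and the constant $\sqrt2$ is optimal for every $d\ge2$.

\textup{(b)} Let $h_*$ be finite, $r'\ge0$ and $R>r(u)+r'$. Assume that $\min_jD(u_j,\beta')\le r'$ whenever $D(u,\beta')\le R$. Then $D(u,\beta)\le r(u)+r'$.
\end{theorem}
\begin{proof}
Both parts use that $A(u)$ contains the segment from $\alpha_u$ to $\beta$.

(a) A training point within $\Delta$ of $u$ shows that $r(u)\le2\tau_0+L\Delta^2/2+\tau_1\Delta$. If the claim fails, then $\alpha_u+Lw\in A(u)$ for some $w$ with $\kappa<|w|\le R$. Choose $u_j$ within $\Delta$ of $u+w$ and put $y=u_j-u$. By Eq.~\eqref{eq_A}, $Lw\cdot y\le L|y|^2/2+r(u)$. Therefore
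\[
 |w|^2=|w-y|^2+2w\cdot y-|y|^2\le\Delta^2+2r(u)/L\le\kappa^2,
\]
which is a contradiction. For optimality, let $h(u)=|u|^2/2$, so that $L=1$ and $D(u,\beta)=|u-\beta|^2/2$. Train on a large finite part of $\mathbb Z^2\times(t\mathbb Z)^{d-2}$, for which $\Delta\to1/\sqrt2$ as $t\to0$. The points $u=(\frac12,\frac12,0,\dots,0)$ and $\beta=(\frac32,\frac12,0,\dots,0)$ give equality in Eq.~\eqref{eq_exact}, and $|\beta-\alpha_u|=1$.

(b) The function $D(u,\cdot)$ is continuous and vanishes at $\alpha_u$. If the claim fails, the segment contains a point $\beta'$ with $r(u)+r'<D(u,\beta')\le R$. This contradicts Eq.~\eqref{eq_exact}.
\end{proof}

Neither bound involves the shape of a simplex or any smoothness of the network. For the entropy, $L$ is unbounded near $\partial\cR$, and we therefore continue with part (b).

\section{Training data near the boundary of the realizable set}\label{sec_upper}
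\subsection{The boundary of the realizable cone}
We return to the setting of Section~\ref{sec_kinetic} and regard unnormalized moments as linear functionals on $\cP$. The closed realizable cone $\cC$ is generated by the evaluations $\mathrm{ev}_v(q)=q(v)$, $v\in V$. We write $x\preceq x'$ if $x'-x\in\cC$. This holds if and only if $x(q)\le x'(q)$ for all $q\in\cP$ with $q\ge0$ on $V$. The isotropic moment $o=\inner{\cdot}$ is an interior point of $\cC$.

We identify a face of $\cC$ with its linear span. The faces of dimension $a$ then form a semialgebraic subset $\mathcal F_a$ of a Grassmannian. For the basic facts on dimension and on semialgebraic selections we refer to~\cite{vdD}.

\begin{lemma}\label{lem_faces}
We have $\dim\mathcal F_a\le2\gamma$ for all $a$.
\end{lemma}
\begin{proof}
We may assume $1\le a\le d$. A face of dimension $a$ is spanned by $a$ evaluations, so $\dim\mathcal F_a\le sa$. In a closed semialgebraic convex cone of dimension $l>a$, the relative interiors of the $a$-dimensional faces are disjoint subsets of the relative boundary. These faces therefore form a family of dimension at most $l-1-a$. Taking $l=\td$ we obtain $\dim\mathcal F_a\le\min(sa,d-a)\le sd/(s+1)$.

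On the sphere this leaves the cases $(N,a)=(2,3)$ and $(N,a)=(4,8)$. In both, the polynomials of degree at most $N/2$ form a space of dimension $a+1$. Hence a nonzero such polynomial $\Gamma$ vanishes at the $a$ spanning points. The face is then a face of $\cC_\Gamma=\{x\in\cC:x(\Gamma^2)=0\}$. This cone annihilates all multiples of $\Gamma$ by polynomials of degree at most $N/2$, so $\dim\cC_\Gamma\le d-a$. Up to scaling, $\Gamma$ depends on $a$ parameters. Thus $\dim\mathcal F_a\le a+(d-a-1-a)$, which equals $4$ and $15$, respectively.
\end{proof}

The next proof uses the Yomdin--Gromov lemma~\cite{PW,Burguet} in the following form. Given a semialgebraic family of sets $Y\subset[-1,1]^{\td}$ of dimension at most $b$, there is a constant $C$ such that each $Y$ is the union of the images of at most $C$ maps $(0,1)^b\to Y$ with $C^2$ norm at most $C$.

\begin{lemma}\label{lem_cover}
For $\eta>0$ and $M\ge1$ there is a set of at most $C_\eta M^{\gamma+\eta}$ points $w$ such that every $x$ with $o/M\preceq x\preceq o$ satisfies $x\preceq w\preceq8x$ for one of them.
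\end{lemma}
\begin{proof}
We follow $x+to$ as $t$ decreases from $1$ to $1/M$ and count the possibilities at each step. Write $x\sim_Kx'$ if $x\preceq Kx'$ and $x'\preceq Kx$. In the first three parts we fix an interior point $w$ of $\cC$, and let $\|\cdot\|_w$ be the norm with unit ball $\{x:-w\preceq x\preceq w\}$. The constants do not depend on $w$.

\textbf{1.} We choose a center in each face $F$. The centroid $\bar x$ of the compact convex set $F_w=\{x\in F:x\preceq w\}$ satisfies $\bar x-(x-\bar x)/\td\in F_w$ for all $x\in F_w$, by the Minkowski--Radon inequality. Hence there is a point $c_F\in F_w$ with
\begin{equation}\label{eq_center}
 x\preceq(\td+1)c_F\qquad\text{for all }x\in F_w .
\end{equation}
This is a semialgebraic condition, so $c_F$ can be selected as a semialgebraic function of $(w,F)$. By Lemma~\ref{lem_faces}, the set $Y$ of all centers has dimension at most $b=2\gamma$.

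\textbf{2.} Let $T\ge4$. We find at most $CT^\gamma$ interior points $w_l$ of $\cC$ such that every face satisfies $c_F+w/T\sim_Cw_l$ for some $l$. Choose linear coordinates in which $\|\cdot\|_\infty\le\|\cdot\|_w\le\td\|\cdot\|_\infty$, by means of an Auerbach basis. The sets $Y$, with $w$ and the basis as parameters, form a semialgebraic family. Let $\psi:(0,1)^b\to Y$ be one of the maps given by the Yomdin--Gromov lemma.

Moving a parameter to the nearest point of $[1/T,1-1/T]^b$ changes $\psi$ by at most $C/T$ in $\|\cdot\|_w$. It therefore suffices to cover this smaller cube. Divide $[1/T,1-1/T]$ into $O(T^{1/2})$ intervals, each shorter than $T^{-1/2}$ and shorter than its distance to $\{0,1\}$. This produces $O(T^\gamma)$ boxes. If $y,y'$ lie in the same box, then $2y-y'\in(0,1)^b$. Since $\psi$ takes values in $\cC$,
\[
 \psi(y')\preceq\psi(y')+\psi(2y-y')\preceq2\psi(y)+Cw/T .
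\]
By symmetry $\psi(y')+w/T\sim_C\psi(y)+w/T$, so one point $w_l$ per box is enough.

\textbf{3.} We compare an arbitrary point $0\preceq x\preceq w$ with a center. If $x\ne0$, let $F_1$ be the smallest face containing $x$, and let $\lambda_1$ be maximal with $\lambda_1c_{F_1}\preceq x$. By Eq.~\eqref{eq_center}, $\lambda_1\le\td+1$. The remainder $x-\lambda_1c_{F_1}$ lies in a proper face of $F_1$. Repeating this gives
\[
 x=\sum_i\lambda_ic_{F_i},\qquad F_1\supsetneq F_2\supsetneq\cdots,\qquad0\le\lambda_i\le\td+1,
\]
with at most $\td$ terms. Let $4\le T_0<T_1<\dots<T_{\td+1}$. For some $j\ge1$, no $\lambda_i$ lies in $(1/T_j,1/T_{j-1})$. Let $F$ be the largest $F_i$ with $\lambda_i\ge1/T_{j-1}$, or $F=\{0\}$ if there is none. By Eq.~\eqref{eq_center},
\[
 c_F/T_{j-1}\preceq x\preceq Cc_F+\td\,w/T_j .
\]
Together with part 2 for $T=T_j$, this shows that
\begin{equation}\label{eq_step}
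 x+w/T_j\sim_{CT_{j-1}}w_l\qquad\text{for one of at most $CT_j^\gamma$ points }w_l .
\end{equation}

\textbf{4.} We build a tree of pairs $(t,w)$. Say that $x\in\cC$ belongs to $(t,w)$ if $x+to\preceq w\preceq4(x+to)$. Every $0\preceq x\preceq o$ belongs to the root $(1,2o)$. If $x$ belongs to $(t,w)$, then $x\preceq w$ and $x+(t/T_j)o\sim_5x+w/T_j$. By Eq.~\eqref{eq_step}, for some $j$ and $l$ the point $x+(t/T_j)o$ lies in $\{x':x'\sim_Kw_l\}$, where $K=CT_{j-1}$.

The latter set can be cut into at most $CK^{2\td}$ pieces of diameter at most $1/K$ in $\|\cdot\|_{w_l}$. Two points of one piece satisfy $x'\preceq x''+w_l/K\preceq2x''$. For all $j$ and $l$, choose a point $x'$ in each piece and make $(t/T_j,2x')$ a child of $(t,w)$. Then every $x$ that belongs to a pair also belongs to one of its children.

Take $T_j=T_{j-1}^\theta$ with $\theta=\max(2,4\td/\eta)$. If $T_0$ is large in terms of $\eta$, the number of children with index $j$ is at most
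\[
 CT_j^\gamma T_{j-1}^{2\td}\le CT_j^{\gamma+\eta/2}\le T_j^{\gamma+\eta}/(\td+1).
\]
Hence the sum of $t^{\gamma+\eta}$ does not increase when a pair is replaced by its children. Stop each branch as soon as $t\le1/M$. All leaves have $t\ge1/(MT_{\td+1})$, so there are at most $C_\eta M^{\gamma+\eta}$ of them. If $x\succeq o/M$ belongs to a leaf $(t,w)$, then $x\preceq w\preceq8x$.
\end{proof}

\subsection{Sampling of the Lagrange multipliers}
For multipliers $\alpha,\alpha'$ with moments $u,u'$ let
\begin{equation}\label{eq_rho}
 \rho(\alpha,\alpha')=(\alpha-\alpha')\cdot(u-u')=D(u,\alpha')+D(u',\alpha).
\end{equation}
We call a set of multipliers $\eps$-separated if $\rho>\eps^2/8$ for any two distinct elements. Let $B_M=\{\alpha:|\alpha|\le M\}$.

\begin{lemma}\label{lem_pack}
For $M\ge2$, $0<\eps\le1$ and $\eta>0$, an $\eps$-separated subset of $B_M$ has at most $C_\eta\eps^{-d}M^{\gamma+\eta}$ elements.
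\end{lemma}
\begin{proof}
We first divide $B_M$ into classes and then count within one class.

\textbf{1.} Put $P_\alpha=1+\sigma(\alpha)-\alpha\cdot m$. Then $\min_VP_\alpha=1$, $P_\alpha\le CM$, and $f_\alpha$ is proportional to $e^{-P_\alpha}$. Choose $v_0,\dots,v_d\in V$ to maximize the absolute determinant of the vectors $\mathrm{ev}_{v_i}/P_\alpha(v_i)$, and let $x_\alpha\in\cC$ be the sum of these vectors. By Cramer's rule, every $\mathrm{ev}_v/P_\alpha(v)$ is a linear combination of them with coefficients in $[-1,1]$. Hence, for $q\in\cP$ with $q\ge0$,
\[
 \max_V q/P_\alpha\le x_\alpha(q)\le\td\,\max_Vq/P_\alpha .
\]
Since $\inner{q}\le\max_Vq\le C\inner{q}$, it follows that $o/(CM)\preceq x_\alpha\preceq Co$. After scaling, Lemma~\ref{lem_cover} divides $B_M$ into at most $C_\eta M^{\gamma+\eta/2}$ classes, within which $x_{\alpha'}\preceq8x_\alpha$. Within a class we thus have
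\[
 \max_VP_\alpha/P_{\alpha'}\le x_{\alpha'}(P_\alpha)\le8x_\alpha(P_\alpha)=8\td=:K .
\]

\textbf{2.} Fix a class and the polynomial $P$ of one of its members. The class lies in the ball of radius $K$ for the norm $\|\beta\|=\min_{a\in\R}\max_V|\beta\cdot m-a|/P$ on $\R^d$. For two members $\alpha,\alpha'$ and $t\in[0,1]$, let $P_t=(1-t)P_\alpha+tP_{\alpha'}$ and $f_t=e^{-P_t}/\inner{e^{-P_t}}$. Then $P/K\le P_t\le KP$ and $1\le\min_VP_t\le K$. The function $\ln^2$ is concave on $[e,\infty)$, so Jensen's inequality and Eq.~\eqref{eq_laplace} give
\[
 \inner{P_t^2f_t}\le\ln^2\inner{e^{P_t}f_t}=\ln^2\inner{e^{-P_t}}\le C\ln^2M .
\]
The Hessian of $h_*$ is the covariance matrix of $m$. Therefore
\[
 \rho(\alpha,\alpha')=\int_0^1\operatorname{Var}_{f_t}\big((\alpha-\alpha')\cdot m\big)\,dt\le\|\alpha-\alpha'\|^2\int_0^1\inner{P^2f_t}dt\le C\|\alpha-\alpha'\|^2\ln^2M .
\]
By comparison of volumes, a class contains at most $(C\ln M/\eps)^d$ elements of an $\eps$-separated set. Summing over the classes proves the claim.
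\end{proof}

The sampling rule is now as follows. A candidate in $B_M$ is accepted if its value of $\rho$ with every accepted multiplier exceeds $\eps^2/8$, and this continues until no candidate can be added. By Lemma~\ref{lem_pack}, only finitely many are accepted.

\begin{theorem}\label{thm_upper}
There is a constant $C_0$ with the following property. Let $0<\eps\le1$, $0<\delta\le\frac12$ and $M=C_0\delta^{-1}\ln(1/\delta)$. Let $\{\alpha_1,\dots,\alpha_n\}$ be a maximal $\eps$-separated subset of $B_M$, and $u_i=\inner{mf_{\alpha_i}}$. Then, for every $\eta>0$,
\[
 n\le C_\eta\,\eps^{-d}\delta^{-\gamma-\eta}.
\]
Moreover, let $\bar m=\max_V|m|$. Every fit with errors $\tau_0\le\eps^2/8$ and $\tau_1\le\eps/(2\bar m)$ satisfies $D(u,\beta)\le\eps^2$ for all $u\in\cR_\delta$ and all predictions $\beta$ at $u$.
\end{theorem}
\begin{proof}
The bound on $n$ follows from Lemma~\ref{lem_pack}. Let $u\in\cR_\delta$. From $h\ge0$ and Eq.~\eqref{eq_laplace} we get
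\[
 D(u,\beta')\ge\delta|\beta'|-C\ln(2+|\beta'|).
\]
If $C_0$ is large enough, every $\beta'$ with $D(u,\beta')\le1$ therefore lies in $B_M$. By maximality, there is then an index $j$ with $\rho(\beta',\alpha_j)\le\eps^2/8$, and Eq.~\eqref{eq_rho} gives $D(u_j,\beta')\le\eps^2/8$.

For $\beta'=\alpha_u$, the same argument gives an index $i$ with $D(u,\alpha_i)\le\eps^2/8$. Then $|u-u_i|\le\bar m\eps/2$ by Eq.~\eqref{eq_pinsker}, and hence $r(u)\le5\eps^2/8$. Theorem~\ref{thm_gap}(b) with $R=1$ and $r'=\eps^2/8$ completes the proof.
\end{proof}

This proves the upper bound in Eq.~\eqref{eq_main}. It also yields a guarantee on the boundary itself. For $u\in\overline{\cR}$, evaluate the network at $(1-\eps)u+\eps\inner{m}\in\cR_{c\eps}$, which is the isotropic regularization of~\cite{AHT}. With $C_\eta\eps^{-d-\gamma-\eta}$ samples, the reconstructed moments are then within $C\eps$ of $u$, uniformly on $\overline{\cR}$.

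\section{Optimality of the sampling rule}\label{sec_lower}
In this section $V$ is the slab or the sphere. For exact fits, Eq.~\eqref{eq_exact} shows that the multiplier $\alpha_i$ which minimizes $D(u,\alpha_i)$ is a possible prediction at $u$. Every training set that is admissible in the definition of $n(\eps,\delta)$ therefore satisfies
\begin{equation}\label{eq_necessary}
 \min_iD(u,\alpha_i)\le\eps^2\qquad\text{for all }u\in\cR_\delta .
\end{equation}
By Eq.~\eqref{eq_pinsker}, $n(\eps,\delta)$ is at least the size of any family of densities $f_\alpha$ that have moments in $\cR_\delta$ and pairwise $L^1$ distances greater than $3\eps$. We construct such families from narrow beams.

\subsection{Densities with several beams}
On the sphere, derivatives are taken in a stereographic chart that contains the points in question.

\begin{definition}
A polynomial $P\in\cP$ with $P\ge0$ has type $(k,b)$ if the following holds. It has exactly $k\ge1$ zeros, none of them an endpoint of the slab, and its Hessian at each zero is positive definite. Furthermore, let $J_l$ map $q\in\cP$ to its derivatives of orders $0,\dots,l$ at these zeros. Then $J_0$ has rank $k$, $J_1$ has rank $k+b$, and $J_2$ is injective.
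\end{definition}

\begin{lemma}\label{lem_beams}
If $\cP$ contains a polynomial of type $(k,b)$, then $n(\eps,\delta)\ge c\eps^{-d}\delta^{-b/2}$ for $0<\eps,\delta\le c$. For the slab with $N=3$, the same bound holds with $b=1$.
\end{lemma}
\begin{proof}
We define the family, locate its moments, show that it is separated, and finally treat $N=3$.

\textbf{1.} A polynomial $q$ near $P$ has a nondegenerate local minimum $z_i=z_i(q)$ near each zero of $P$, with value $t_i=q(z_i)$. At $P$, the differentials of $t_i$ and $z_i$ in the direction $\dot q$ are $\dot q(z_i)$ and $-\nabla^2P(z_i)^{-1}\nabla\dot q(z_i)$. By the rank conditions there are smooth coordinates $(t,y,y^*)$ on a fixed small neighborhood of $P$, where $t=(t_1,\dots,t_k)$, $y$ consists of $b$ coordinates of the points $z_i$, and $y^*\in\R^{\td-k-b}$.

Let $M$ be large, and let $A$ be a large constant. Set $t_1=0$, and let $t_2,\dots,t_k$ range over a grid of mesh $A\eps/M$ in $[0,1/M]$. Let $y$ and $y^*$ range over grids of mesh $A\eps M^{-1/2}$ and $A\eps$ in fixed small boxes. This gives at least $c(A\eps)^{-d}M^{b/2}$ polynomials $q$. To each we assign the density $f=e^{-Mq}/\inner{e^{-Mq}}$. The constants below do not depend on $A$.

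In a fixed neighborhood of $z_i$, the difference $q(z)-t_i$ is comparable to $|z-z_i|^2$. Outside these neighborhoods $q\ge c$. Hence $\inner{e^{-Mq}}\le CM^{-s/2}$, and
\begin{equation}\label{eq_mass}
 f\ge c/\mu(U_i)\quad\text{on the coordinate ball }U_i=B(z_i,M^{-1/2}).
\end{equation}
The Remez inequality~\cite{BG} bounds a polynomial of fixed degree on a ball by a constant times its supremum on any measurable subset with a fixed fraction of the volume. After scaling, and by the equivalence of norms, it gives
\begin{equation}\label{eq_remez}
 |g(z_i)|+M^{-1/2}|\nabla g(z_i)|+M^{-1}|\nabla^2g(z_i)|\le C\sup_{E_i}|g|
\end{equation}
for $g\in\cP$ and $E_i\subset U_i$ with $\mu(E_i)\ge\mu(U_i)/2$. On the sphere we apply it to $(1+|z|^2)^Ng$, which is a polynomial in the chart. Injectivity of $J_2$ persists uniformly for nearby points, so
\begin{equation}\label{eq_global}
 |g|\le CM\max_i\sup_{E_i}|g|,
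\end{equation}
where the left side is the norm of the coefficients.

\textbf{2.} Let $u=\inner{mf}$, $|\xi|=1$ and $g=\sigma(\xi)-\xi\cdot m\ge0$. By Eq.~\eqref{eq_mass} and Markov's inequality, $g\le C\inner{gf}$ on at least half of each $U_i$. Equation~\eqref{eq_global} now gives $1\le CM(\sigma(\xi)-\xi\cdot u)$. Thus $\operatorname{dist}(u,\partial\cR)\ge c_1/M$ for a constant $c_1>0$, and we take $M=c_1/\delta$.

\textbf{3.} Suppose that two members $q,q'$ satisfy $\inner{|f-f'|}\le3\eps$. Put $g=\ln(f/f')=M(q'-q)+a$, where $a\in\R$. By Eq.~\eqref{eq_mass}, the mean of $|1-e^{-g}|$ over $U_i$ is at most $C\eps$. For small $\eps$, it follows that $|g|\le C\eps$ on at least half of $U_i$. We apply Eqs.~\eqref{eq_remez} and~\eqref{eq_global} to these subsets.

Since $\nabla g(z_i)=M\nabla q'(z_i)$ and $q'$ is uniformly convex near $z_i'$, we first get $|z_i-z_i'|\le C\eps M^{-1/2}$. Consequently $g(z_i)=M(t_i'-t_i)+a+O(\eps^2)$. The case $i=1$ gives $|a|\le C\eps$, and the other cases give $|t_i-t_i'|\le C\eps/M$. Finally, Eq.~\eqref{eq_global} gives $|q-q'|\le C\eps$. If $A$ is large enough, all grid coordinates of $q$ and $q'$ agree, so $q=q'$. This proves the first claim.

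\textbf{4.} For the slab with $N=3$, take $P=v^2(1-v)$, which has one interior zero and one at the endpoint. Use the coordinates $t_1=q(z_1)$, $t_2=q(1)$, $y=z_1$ and one further coordinate $y^*$. The grids are as before, except that $Mt_2+\frac12\ln M$ ranges over $[0,1]$. Near the endpoint, $q-t_2$ is comparable to $1-v$. Hence $\inner{e^{-Mq}}\le CM^{-1/2}$ still holds, and Eq.~\eqref{eq_mass} holds on $U_1$ and on $U_2=[1-1/M,1]$. The Remez inequality on $U_2$ gives $|g(1)|\le C\sup_{E_2}|g|$. A cubic is determined by $g(z_1),g'(z_1),g''(z_1)$ and $g(1)$, so Eq.~\eqref{eq_global} remains valid. Parts 2 and 3 now apply, with $g(1)=M(t_2'-t_2)+a$.
\end{proof}

\subsection{Nonnegative polynomials on the sphere}
On the sphere we need a polynomial with about $d/3$ zeros that can be moved almost independently. Let $\zeta\in\mathbb C$ be the stereographic coordinate. For a form $G(\zeta,\omega)$ of bidegree $(a_1,a_2)$ on $\mathbb P^1\times\mathbb P^1$, let $G^*(\zeta,\omega)=\overline{G(\bar\omega,\bar\zeta)}$, and call $G$ real if $G=G^*$. Then $\cP$ consists of the functions $\Phi(\zeta,\bar\zeta)/(1+|\zeta|^2)^N$ with $\Phi$ real of bidegree $(N,N)$. Indeed, one inclusion is clear, and both spaces have dimension $(N+1)^2$.

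A form is singular at a point if it vanishes there together with its gradient. The point is a node if the Hessian is invertible. By B\'ezout's theorem, curves of bidegrees $(a_1,a_2)$ and $(a_1',a_2')$ without a common component meet in $a_1a_2'+a_2a_1'$ points, counted with multiplicity. Let $\cV_k$ be the set of irreducible forms of bidegree $(N,N)$ with exactly $k$ singular points, all of them nodes. We use the following results, in which ``general'' means outside a proper algebraic subset.

\begin{enumerate}
\item[(F1)] (Severi, see~\cite{Tannenbaum}.) If all singular points of a form of bidegree $(N,N)$ are nodes, then the evaluations at these nodes are linearly independent on the forms of this bidegree. Hence a small deformation can keep any $k$ nodes and remove the others. The result lies in $\cV_k$ if the original curve, with the $k$ kept nodes deleted, is connected. The variety $\cV_k$ is smooth.
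\item[(F2)] (Tyomkin~\cite{Tyomkin}.) The variety $\cV_k$ is irreducible if it is nonempty.
\item[(F3)] (\cite{CGG}.) For $a_1,a_2\ge3$, the forms of bidegree $(a_1,a_2)$ that are singular at $k$ general points form a space of dimension $\max(0,(a_1+1)(a_2+1)-3k)$.
\item[(F4)] (Terracini, see~\cite[Theorem~1.4]{CC}.) If $(a_1+1)(a_2+1)>3k$, a general element of the space in (F3) either has nodes at the $k$ points and no other singular point, or is singular along a curve through all $k$ points.
\item[(F5)] (Rhie~\cite{Rhie}, see~\cite[Proposition~5.2]{BHJR} and~\cite[Theorem~3.1]{LSL}.) For every $l\ge2$ there is a rational function $\varphi$ of degree $l$ such that $\varphi(\zeta)-\bar\zeta$ has $5l-5$ zeros, all of them regular. Regular means that the real Jacobian is invertible.
\end{enumerate}

\begin{lemma}\label{lem_sphere}
On the sphere, for every $N\ge1$, there is a polynomial of type $(k,2\gamma)$ for some $k$.
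\end{lemma}
\begin{proof}
For $N=1$, the polynomial $1-v_3$ has type $(1,2)$. For $N=2$, the polynomial $v_1^2+v_2^2$ has type $(2,4)$. To see this, note that $1,v_3,v_1,v_2,v_1v_3,v_2v_3$ realize arbitrary values and gradients at the two poles. The kernel of $J_1$ is spanned by $v_1^2,v_1v_2,v_2^2$, whose Hessians are independent.

For $N\ge3$ put $k=\lceil d/3\rceil$, except that $k=9$ for $N=4$. Then $d-k=2\gamma$. Call a form with $k$ nodes rigid if its multiples are the only forms of bidegree $(N,N)$ that are singular at these nodes. It suffices to find a rigid real form that is nonnegative on the sphere, has exactly $k$ zeros there, and has nodes at these zeros and no other singular point. For such a form, $J_0$ has rank $k$ by (F1), while rigidity shows that $J_1$ has rank $d$ and $J_2$ is injective.

\textbf{1.} We find a form $G$ of bidegree $(a_1,a_2)$, with $a_1,a_2\ge1$ and $a_1+a_2=N$, that has at least $k$ regular zeros on the sphere. For $N=3,4,5,7$ we have $k=5,9,12,21$. Write the function in (F5) with $l=N-1$ as a reduced fraction $\varphi_1/\varphi_2$. Then $G=\varphi_1(\zeta)-\omega\varphi_2(\zeta)$ has $5,10,15,25$ regular zeros, respectively.

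For $N=2l\ge6$ take $G=G_1+iG_2$, where $G_1$ and $G_2$ are products of $l$ real affine functions that define distinct circles of latitude and distinct great circles through the poles. This gives $N^2/2>k$ regular zeros. For odd $N\ge9$, multiply the form for $N-1$ by a general factor $\zeta-\zeta_0$. This gives $(N-1)^2/2+1\ge k$ regular zeros.

\textbf{2.} Let $N=3$. The forms $G$ and $G^*$ are irreducible and smooth, and they meet exactly in the five zeros. A form of bidegree $(3,3)$ that is singular there meets each of them with total multiplicity at least $10>9$. It is therefore a multiple of $GG^*$, and $GG^*$ is the required form.

\textbf{3.} Let $N\ge4$. We construct a real element of $\cV_k$ by Brusotti's method of removing nodes. The complex span of the real vector space of pairs $(G,G^*)$ is the space of all pairs of forms of these bidegrees. Hence, by Bertini's theorem, a small perturbation of $G$ makes the two curves smooth, irreducible and transversal. The regular zeros persist. Now $GG^*$ is nonnegative on the sphere and has $a_1^2+a_2^2>k$ nodes, at least $k$ of which lie on the sphere.

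Divide all forms by a fixed real form that is positive on the sphere and nonzero at the nodes. A form near $GG^*$ then has one critical value near each node. By (F1), the map to these critical values is a submersion, and it commutes with conjugation. So there is a nearby real form whose critical values are zero at $k$ of the nodes on the sphere, and equal to one small positive number at all other nodes. This form is nonnegative on the sphere and has exactly $k$ zeros there, with positive definite Hessians. It lies in $\cV_k$, because at least one intersection of $G$ and $G^*$ has been removed. All nearby real elements of $\cV_k$ have the same properties.

For $N=4$, every element of $\cV_9$ is rigid by B\'ezout's theorem, since $4\cdot9>32$. For $N\ge5$, the real elements just found are Zariski dense in $\cV_k$, because $\cV_k$ is smooth and irreducible. Rigidity means that $J_1$ has its largest possible rank $d$, which is a Zariski open condition. It remains to find one rigid element of $\cV_k$, and this element need not be real.

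\textbf{4.} Let $N\ge5$ and $j=\lceil(N+1)/2\rceil$. If $3$ divides $d$, put $(N',k')=(N,k)$. Otherwise $N\equiv2\pmod3$ and $k=(N+1)^2/3$, and we put $(N',k')=(N-1,k-j)$. Let $W$ be the space of forms of bidegree $(N',N)$ that are singular at $k'$ general points. By (F3), $\dim W=1$ in the first case and $\dim W=3j-N-1\in\{j,j+1\}$ in the second. We show that a general $\Phi\in W$ is irreducible, with $k'$ nodes and no other singular point.

In both cases
\[
 k'\ge(\lfloor N'/2\rfloor+1)(\lfloor N/2\rfloor+1).
\]
In the first case $N\ge6$, and this follows from $N/3\ge(N+2)/4$. In the second case it reduces to $N\ge5$ for odd $N$, and to $4(N+1)^2\ge3(N+2)^2$ for even $N\ge8$. Hence no curve of bidegree at most $(\lfloor N'/2\rfloor,\lfloor N/2\rfloor)$ passes through all the points. A curve along which $\Phi$ is singular is a repeated factor of $\Phi$, so the second alternative in (F4) is excluded.

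If $\Phi$ were reducible, it would have a factor of bidegree $(a_1,a_2)$ with $0<a_1+a_2\le N'$. This factor would meet the complementary one in $a_1N+a_2N'-2a_1a_2$ distinct nodes. A curve of this bidegree contains at most $a_1a_2+a_1+a_2$ of the general points. Thus
\[
 (N'-1)(a_1+a_2)+(N-N')a_1\le3a_1a_2\le\tfrac34N'(a_1+a_2).
\]
This is impossible for $N'\ge5$. For $N'=4$ and $N=5$ it forces $a_1=0$ and then $a_2=0$, which is also impossible.

\textbf{5.} In the first case, $\Phi$ is a rigid element of $\cV_k$. In the second case we split off a line, as in the Horace method. Let $\Lambda$ be a general form of bidegree $(1,0)$. Its zero set avoids the $k'$ points and meets $\Phi$ transversally in $N$ points. By (F3), no nonzero form of bidegree $(N-2,N)$ is singular at the $k'$ points, since $3j-2(N+1)<0$. Hence $W$ restricts injectively to the line, and only the multiples of $\Phi$ in $W$ vanish at the $N$ points. Since $\dim W\le j+1$, we can choose $j$ of these points that already have this property.

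Let $\Psi$ have bidegree $(N,N)$ and be singular at these $j$ points and at the $k'$ points. It has $2j>N$ zeros on the line, so $\Psi=\Lambda\Psi'$. Then $\Psi'$ lies in $W$ and vanishes at the $j$ points, so $\Psi$ is a multiple of $\Lambda\Phi$. Thus $J_1$ has rank $d$ at these $k$ nodes of $\Lambda\Phi$. Use (F1) to remove the other $N-j\ge1$ nodes. The result lies in $\cV_k$, and it is rigid because the rank cannot drop under a small deformation.
\end{proof}

\subsection{The number of training points}
\begin{theorem}\label{thm_main}
Consider the $M_N$ closure of any order $N\ge1$, in slab geometry or on the sphere. There is $c>0$ such that, for all $0<\eps,\delta\le c$ and $\eta>0$,
\[
 c\,\eps^{-d}\delta^{-\gamma}\le n(\eps,\delta)\le C_\eta\,\eps^{-d}\delta^{-\gamma-\eta}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm_upper}. On the sphere, the lower bound follows from Lemmas~\ref{lem_beams} and~\ref{lem_sphere}. For the slab put $k=\lfloor N/2\rfloor=2\gamma$. If $N\notin\{1,3\}$, then $2k\le N+1\le3k$. By Hermite interpolation, $\prod_{i=1}^k(v-z_i)^2$ then has type $(k,k)$ for distinct $z_i\in(-1,1)$, and Lemma~\ref{lem_beams} applies. The case $N=3$ is part of that lemma. For $N=1$ we have $\gamma=0$, and moments with spacing $4\eps$ in $[-\frac12,\frac12]$ give a separated family.
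\end{proof}

Two further conclusions follow from the proof. First, the lower bound persists if only smooth convex fits are admitted. Mollify $\max_i\ell_i$ with a symmetric kernel of small support. Since $h$ is strictly convex, the result is an exact fit. At any fixed point where $\ell_i$ is the only maximal plane, its gradient is $\alpha_i$ once the support is small enough. Such points are dense, so Eq.~\eqref{eq_necessary} is still necessary, by continuity.

Second, let $d\ge2$ and let the multipliers form a uniform grid in a ball or cube around the origin. Near the isotropic moment, Eqs.~\eqref{eq_necessary} and~\eqref{eq_pinsker} force the mesh to be $O(\eps)$. Now take a density $f$ from Lemma~\ref{lem_beams} and a grid point with $\inner{|f-f_{\alpha_i}|}\le3\eps$. As in part 3 of that proof, the coefficients of $\ln(f/f_{\alpha_i})$ are at most $C\eps M$, and so $|\alpha_i|\ge c/\delta$. The grid therefore has at least $c\eps^{-d}\delta^{-d}$ points. For the $M_2$ closure on the sphere, Theorem~\ref{thm_upper} replaces the factor $\delta^{-8}$ by $\delta^{-2-\eta}$.

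\section{Summary and Conclusion}
We have described exactly the gradients that a convex network can produce after exact training in Sobolev norm, and obtained error bounds that also hold for inexact training. For the minimal entropy closure, these bounds lead to a rejection rule based on the product $(\alpha-\alpha')\cdot(u-u')$. The rule controls the error of the density, the moments and the fluxes at any prescribed distance from the boundary of the realizable set. In slab geometry and on the sphere, its number of samples has the optimal exponents in both the accuracy and the boundary distance, for every moment order.

The two bounds differ by a factor $\delta^{-\eta}$, and for other velocity domains we have proved only the upper bound. The lower bound concerns guarantees that hold for all convex fits, so a network with further regularity constraints may need less data. We have not addressed whether a given optimizer reaches the required training errors, nor tested the rule numerically.

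\begin{thebibliography}{99}
\bibitem{AFH} G.~W. Alldredge, M.~Frank and C.~D. Hauck. A regularized entropy-based moment method for kinetic equations. \emph{SIAM J. Appl. Math.} 79 (2019).
\bibitem{AHT} G.~W. Alldredge, C.~D. Hauck and A.~L. Tits. High-order entropy-based closures for linear transport in slab geometry II. \emph{SIAM J. Sci. Comput.} 34 (2012).
\bibitem{AAD} N.~Amenta, D.~Attali and O.~Devillers. A tight bound for the Delaunay triangulation of points on a polyhedron. \emph{Discrete Comput. Geom.} 48 (2012).
\bibitem{AXK} B.~Amos, L.~Xu and J.~Z. Kolter. Input convex neural networks. \emph{ICML}, 2017.
\bibitem{BN} O.~Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.
\bibitem{BHJR} P.~M. Bleher, Y.~Homma, L.~L. Ji and R.~K.~W. Roeder. Counting zeros of harmonic rational functions and its application to gravitational lensing. arXiv:1206.2273.
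\bibitem{BCDDPS} A.~Bonito, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova and J.~W. Siegel. Sampling and reconstruction of convex functions. arXiv:2606.04190.
\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7 (1973).
\bibitem{Burguet} D.~Burguet. A proof of Yomdin--Gromov's algebraic lemma. \emph{Israel J. Math.} 168 (2008).
\bibitem{CGG} M.~V. Catalisano, A.~V. Geramita and A.~Gimigliano. Higher secant varieties of Segre--Veronese varieties. In \emph{Projective Varieties with Unexpected Properties}, de Gruyter, 2005.
\bibitem{CSZ} Y.~Chen, Y.~Shi and B.~Zhang. Optimal control via neural networks: a convex approach. \emph{ICLR}, 2019.
\bibitem{CC} L.~Chiantini and C.~Ciliberto. Weakly defective varieties. \emph{Trans. Amer. Math. Soc.} 354 (2002).
\bibitem{CLMQZ} S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian and N.~Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
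\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Levermore} C.~D. Levermore. Moment closure hierarchies for kinetic theories. \emph{J. Stat. Phys.} 83 (1996).
\bibitem{LSL} R.~Luce, O.~S\`ete and J.~Liesen. A note on the maximum number of zeros of $r(z)-\bar z$. arXiv:1410.0134.
\bibitem{PW} J.~Pila and A.~J. Wilkie. The rational points of a definable set. \emph{Duke Math. J.} 133 (2006).
\bibitem{PLH} W.~A. Porteous, M.~P. Laiu and C.~D. Hauck. Data-driven, structure-preserving approximations to entropy-based moment closures for kinetic equations. arXiv:2106.08973.
\bibitem{Rhie} S.~H. Rhie. $n$-point gravitational lenses with $5(n-1)$ images. arXiv:astro-ph/0305166.
\bibitem{SLFH} S.~Schotth\"ofer, M.~P. Laiu, M.~Frank and C.~D. Hauck. Structure-preserving neural networks for the regularized entropy-based closure of the Boltzmann moment system. arXiv:2404.14312.
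\bibitem{SXFH} S.~Schotth\"ofer, T.~Xiao, M.~Frank and C.~D. Hauck. Neural network-based, structure-preserving entropy closures for the Boltzmann moment system. arXiv:2201.10364.
\bibitem{Tannenbaum} A.~Tannenbaum. Families of algebraic curves with nodes. \emph{Compositio Math.} 41 (1980).
\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161 (2017).
\bibitem{Tholozan} N.~Tholozan. Volume entropy of Hilbert metrics and length spectrum of Hitchin representations into $\mathrm{PSL}(3,\R)$. \emph{Duke Math. J.} 166 (2017).
\bibitem{Tyomkin} I.~Tyomkin. On Severi varieties on Hirzebruch surfaces. \emph{Int. Math. Res. Not.} (2007).
\bibitem{VW} C.~Vernicos and C.~Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471.
\bibitem{ZS} Q.~Zhou and A.~Simonetto. Scalable smooth convex regression via input convex neural networks. arXiv:2612.26247.
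\end{thebibliography}

\end{document}
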